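# Composing transformations of values and increments: area-free iterated sums and a Jacobian identity

Claude

*Autonomous unpublished manuscript*

**Abstract.** A polynomial map can be applied to the values of a time series or to its increments. We study compositions of these two operations. With unrestricted intermediate dimensions they compute exactly the iterated sums that involve no signed area. In a fixed dimension $d$ they also obey an identity linking a forward and a backward Jacobian determinant. For every $d\ge2$ we prove that this identity is the only further obstruction to reproducing an invertible transformation up to any given weight. One auxiliary channel removes it.

**Contents.** 1. Introduction · 2. Quasi-shuffle algebra · 3. Networks of polynomial transformations · 4. Conclusion / Outlook

## 1. Introduction

The iterated-sums signature [5] collects the polynomial features of a time series that are invariant under translation and time warping. J. Diehl, K. Ebrahimi-Fard and N. Tapia [6] described its behaviour under two kinds of nonlinearity. A polynomial map $P$ applied to the increments induces a morphism $\Phi^P$ of quasi-shuffle algebras. Applied to the values, it induces a morphism $\Lambda_P$, the discrete version of a construction of L. Colmenarejo and R. Preiß [4].

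Each family is closed under composition, so a deep architecture built from them has to alternate between the two. We call such a composition a *network*, and ask which transformations of time series networks produce. To our knowledge this question has not been considered before.

If the number of channels is unrestricted, the answer is a subalgebra of the quasi-shuffle algebra. It consists of the elements whose coefficients do not change when two neighbouring letters of weight one are exchanged. Signed areas, which generate the shuffle algebra in the continuous theory [7], are thus exactly what networks miss.

Our main result concerns networks that keep the number $d$ of channels fixed. The last increment of the output can be differentiated with respect to the last increment of the input in two ways: one may freeze the signature before the last step, or the signature after it. This gives two Jacobian matrices. We show that their determinants satisfy an identity at every depth. For $d\ge2$, every invertible area-free transformation satisfying the identity agrees with a network up to any prescribed weight (Theorem 3.4). We deduce the exact number of constraints in each weight, and show that $d+1$ is the least width that reaches all invertible area-free transformations.

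The model for such a statement is D. Anick's approximation theorem for polynomial automorphisms [2]. The closest general result, due to G. Powell [13], requires additional generators. We compare these with our theorem in Section 3.2.1. Lie-algebraic methods have also been used recently to study the depth of sequence models [10], whereas our concern is width.

Section 2 introduces the area-free subalgebra and the two derivatives. Section 3 treats networks, first of arbitrary and then of fixed width. Section 4 records what remains open.

## 2. Quasi-shuffle algebra

A time series is a finite sequence $x=(x_0,\dots,x_N)$ in $\mathbb R^d$ with $x_0=0$. We write $\delta x_j=x_j-x_{j-1}$. A *letter* is a nonconstant monomial in $v=(v_1,\dots,v_d)$, and its weight is its degree. Let $H$ be the span of all words, graded by total weight. We identify a word $a_1\cdots a_k$ with the iterated sum
$$x\longmapsto\sum_{0<j_1<\dots<j_k\le N}a_1(\delta x_{j_1})\cdots a_k(\delta x_{j_k}).$$
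These functions are linearly independent, and their pointwise product is the quasi-shuffle product [5, 11]. For $g,h\in H$, the notation $gh$ always means this product.

The one-letter word $v_i$ is the function $z_i(x)=x_N^{(i)}$, so $\mathbb R[z]\subset H$. We write $H^+$ for the part of positive weight, and similarly for subalgebras. A hat denotes completion with respect to weight.

The algebra $\mathcal E=H\otimes\mathbb R[v]$ consists of functions of time series with $N\ge1$, via
$$(h\otimes p)(x)=h(x_0,\dots,x_{N-1})\,p(\delta x_N).$$
For $h\in H$ put $h_-=h\otimes1$, let $h_+$ be $h$ evaluated on the whole series, and set $\delta h=h_+-h_-$. Since $\delta(a_1\cdots a_k)=a_1\cdots a_{k-1}\otimes a_k$, the map $\delta$ is a bijection from $H^+$ onto the elements of $\mathcal E$ vanishing at $v=0$. Denote its inverse by $\Sigma$. The half-shuffle and the covariation product are
$$g\succ h=\Sigma(g_-\,\delta h),\qquad g\bullet h=\Sigma(\delta g\,\delta h).$$
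With these, $H^+$ is the free commutative quasi-shuffle algebra on $z_1,\dots,z_d$ [12]. A polynomial $\sigma(z,v)$ is always read in $\mathcal E$ as $\sigma(z_-,v)$.

### 2.1. Area-free elements

**Definition 2.1.** An element of $H$ is *area-free* if any two words that differ by exchanging two adjacent letters of weight one have the same coefficient in it. The space of these elements is denoted by $\mathcal A$.

For example, $z_1\succ z_2-z_2\succ z_1$ is not area-free. For $d=1$ we have $\mathcal A=H$.

Let $D_ih\in H$ be the coefficient of the monomial $v_i$ in $\delta h$. Separating exchanges that involve the last letter from the others gives
$$h\in\mathcal A\iff \delta h\in\mathcal A\otimes\mathbb R[v]\ \text{ and }\ D_iD_jh=D_jD_ih\ \text{ for all }i,j.\tag{1}$$

Let $\mathcal S^r\subset\mathbb R[z,v]$ consist of the polynomials homogeneous of degree $r$ in $v$, and put $\mathcal S=\bigoplus_{r\ge2}\mathcal S^r$. For $\alpha$ in the tensor algebra $T(\mathcal S)$ define $I_\alpha\in H$ by
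$$I_\emptyset=1,\qquad I_{\alpha\otimes\sigma}=\Sigma\big((I_\alpha)_-\,\sigma\big).$$
Thus $I_{\sigma_1\otimes\dots\otimes\sigma_k}$ is the sum of $\prod_l\sigma_l(x_{j_l-1},\delta x_{j_l})$ over $j_1<\dots<j_k$. As for all iterated sums,
$$I_\alpha I_\beta=I_{\alpha\sqcup\!\sqcup\beta}+\text{terms in which some factors of $\alpha$ and $\beta$ are multiplied in pairs}.\tag{2}$$
For $\alpha=\alpha'\otimes\sigma$ and $f\in\mathbb R[z]$ we have
$$\delta(I_\alpha f)=(I_\alpha)_-\big(f(z+v)-f(z)\big)+(I_{\alpha'})_-\,\sigma\,f(z+v),\tag{3}$$
and the last term is absent when $\alpha=\emptyset$. In particular $D_i(I_\alpha f)=I_\alpha\,\partial_if$.

**Proposition 2.2.** *The map $\alpha\otimes f\mapsto I_\alpha f$ is a linear isomorphism $T(\mathcal S)\otimes\mathbb R[z]\to\mathcal A$. Moreover, $\mathcal A^+$ is the smallest subspace of $H$ that contains the $z_i$ and is closed under the pointwise product and $\bullet$.*

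*Proof.* We prove the first claim by induction on the weight. By (1) and (3), the image lies in $\mathcal A$.

Suppose $\sum I_\alpha f_\alpha=0$ in some positive weight, where $\alpha$ runs over tensors of monomials. Applying the $D_i$ shows that the $f_\alpha$ are constants. Applying $\delta$ and extracting the coefficient of each monomial in $v$ gives relations of lower weight, so these constants vanish.

Now let $h\in\mathcal A$ be homogeneous of positive weight. By induction $D_ih=\sum I_\alpha f_{\alpha,i}$, and (1) gives $\partial_jf_{\alpha,i}=\partial_if_{\alpha,j}$. Hence $f_{\alpha,i}=\partial_if_\alpha$ for some homogeneous $f_\alpha$. After subtracting $\sum I_\alpha f_\alpha$, we may assume that $\delta h$ has no term linear in $v$. By induction $\delta h$ is then a combination of terms $(I_\alpha)_-\sigma$ with $\sigma\in\mathcal S$, so $h$ is in the image.

Closure under products follows from (2). Closure under $\bullet$ follows because $\delta g\,\delta h$ is a combination of terms $(I_\alpha)_-\sigma$. Conversely, expanding $\delta(gh)=g_-\delta h+h_-\delta g+\delta g\,\delta h$ gives
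$$2\,g\succ(h\bullet k)=(gh)\bullet k+(gk)\bullet h-(hk)\bullet g-g\bullet h\bullet k.\tag{4}$$
For a monomial $\sigma=f(z)p(v)\in\mathcal S$ we have $I_{\alpha\otimes\sigma}=(I_\alpha f)\succ\Sigma p$, and $\Sigma p$ is a $\bullet$-product of at least two $z_i$. Induction on the length of $\alpha$ shows that the two products generate $\mathcal A^+$. ∎

Identity (4) is a discrete form of the classical expression for the Hessian in terms of the carré du champ; see [3].

### 2.2. Forward and backward derivatives

The map $h\otimes p\mapsto h_+p$ is an algebra automorphism of $\mathcal E$. Indeed, it preserves weight and differs from the identity by terms of higher degree in $v$. Every element of $\mathcal E$ can therefore be expressed uniquely through $v$ and the signature *after* the last step.

**Definition 2.3.** The derivations $\partial_i^+$ and $\partial_i^-$ of $\mathcal E$ act on $\mathbb R[v]$ as $\partial/\partial v_i$ and satisfy
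$$\partial_i^+(h_-)=0,\qquad\partial_i^-(h_+)=0\qquad(h\in H).$$

## 3. Networks of polynomial transformations

A tuple $F\in(H^+)^e$ sends a time series $x$ to the $e$-dimensional series $y_k=F(x_0,\dots,x_k)$. We also allow formal tuples $F\in(\hat H^+)^e$, and call them *transformations*. The identity transformation is $z$.

Substituting $y$ defines algebra morphisms $F^*$ on $\hat H$ and on $\hat{\mathcal E}$, with $F^*(h_\pm)=(F^*h)_\pm$ and $F^*v_j=\delta F_j$. Composition is given by $G\circ F=F^*G$.

**Definition 3.1.** Let $P:\mathbb R^d\to\mathbb R^e$ be a polynomial map with $P(0)=0$. Its *value layer* is $P(z)$ and its *increment layer* is $\Sigma P(v)$. A *network* is a finite composition of layers. Its *width* is the largest dimension that occurs in it.

For these two layers, $F^*$ is respectively the map $\Lambda_P$ and the map $\Phi^P$ of [6].

### 3.1. Networks of arbitrary width

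**Proposition 3.2.** *The networks from dimension $d$ to dimension $e$ are exactly the elements of $(\mathcal A^+)^e$.*

*Proof.* Following $F$ by a layer produces polynomials in the $F_j$, for either the pointwise product or $\bullet$. By Proposition 2.2, networks are area-free.

Conversely, two networks can be run side by side, after inserting identity layers so that their layer types match. The scalar networks therefore form a vector space closed under both products. By Proposition 2.2 this space is $\mathcal A^+$. Running $e$ of them side by side finishes the proof. ∎

### 3.2. Networks of fixed width

Let $\mathcal G_d$ be the set of $F\in(\hat{\mathcal A}^+)^d$ whose weight-one part is an invertible linear map. By Proposition 2.2, such an $F^*$ preserves $\hat{\mathcal A}$. Hence $\mathcal G_d$ is a group, with inverses constructed weight by weight.

The two Jacobian matrices of $F$ are
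$$J^\pm F=\big(\partial_j^\pm\,\delta F_i\big)_{i,j}.$$
Their determinants have nonzero constant term, so $\log|\det J^\pm F|$ is defined in $\hat{\mathcal E}$.

**Definition 3.3.** A transformation $F\in\mathcal G_d$ is *realizable in width $w$* if, for every $n$, some network of width at most $w$ agrees with it in all weights $\le n$. It is *balanced* if there are $g,h\in\hat{\mathcal A}$ such that
$$\log|\det J^+F|=g_++\delta h,\qquad\log|\det J^-F|=g_-+\delta h.\tag{5}$$

Setting $v=0$ determines $g$, and then $h$ is determined up to a constant. So (5) is an explicit test: the ratio $\det J^+F/\det J^-F$ must equal $\exp(\delta g)$, and $h$ must be area-free.

**Theorem 3.4.** *Let $d\ge2$. A transformation in $\mathcal G_d$ is realizable in width $d$ if and only if it is balanced.*

**Example 3.5.** Consider the transformation that changes only the first channel, by
$$y_k^{(1)}=x_k^{(1)}+\sum_{j\le k}x^{(i)}_{j-1}\big(\delta x_j^{(1)}\big)^2.$$
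It belongs to $\mathcal G_d$, and $g=0$. For $i=1$,
$$\det J^+F=1+2z_1v_1,\qquad\det J^-F=1+2z_1v_1-v_1^2,$$
so the first part of the test fails. For $i=2$, both determinants equal $1+2z_2v_1$. Then $h=2\,z_2\succ z_1+\cdots$ is not area-free, so the second part fails.

**Proposition 3.6.** *Let $d\ge1$. Balanced transformations are closed under composition, and every $F\in\mathcal G_d$ realizable in width $d$ is balanced.*

*Proof.* For any transformation $F$ we have the chain rule
$$\partial_i^\pm F^*\varphi=\sum_j(\partial_i^\pm\delta F_j)\,F^*(\partial_j^\pm\varphi).\tag{6}$$
Indeed, both sides obey the Leibniz rule along $F^*$, agree on the $v_j$, and vanish on all $h_\mp$. Thus $J^\pm(G\circ F)=F^*(J^\pm G)\,J^\pm F$. If $F$ and $G$ satisfy (5), then so does $G\circ F$, with $g=F^*g_G+g_F$ and $h=F^*h_G+h_F$.

In a network of width $d$ with invertible linear part, every layer lies in $\mathcal G_d$. For a value layer,
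$$\delta F=P(z_-+v)-P(z_-)=P(z_+)-P(z_+-v).$$
So $J^\pm F=P'(z_\pm)$, and (5) holds with $g=\log|\det P'(z)|$ and $h=0$. For an increment layer $J^\pm F=P'(v)$, and (5) holds with $g$ constant and $h$ a series of one-letter words.

Finally, condition (5) up to weight $n$ involves $F$ only up to weight $n+1$, so it passes to limits. ∎

The converse occupies Sections 3.3–3.6.

#### 3.2.1. Relation to D. Anick and G. Powell

Anick [2] showed that polynomial maps with constant nonzero Jacobian determinant are formal limits of tame automorphisms. Andersén–Lempert theory [1] is a holomorphic counterpart. From Anick's work we take the passage from a group to its Lie algebra of leading terms, which Shestakov and Umirbaev [15] develop for arbitrary varieties of algebras.

For free algebras over a binary operad, Powell [13, Theorem 3], extending work of Satoh [14], describes the Lie algebra generated by the derivations of degree one through a generalized divergence. His description holds up to torsion, that is, after adjoining generators. It also involves the image of this Lie algebra under the divergence, which is not determined in general.

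Powell's theorem applies to the operad generated by our two products, but adjoining generators means increasing the width. Theorem 3.4 gives an explicit and exact description in each rank $d\ge2$ and in all degrees. Its proof does not use [13].

### 3.3. The infinitesimal problem

Let $W$ be the Lie algebra of polynomial vector fields $\xi=\sum\xi_i(z)\partial_i$. By Proposition 2.2 we may identify $\mathcal A^d$ with $T(\mathcal S)\otimes W$. We use three gradings on this space.

- The *degree* gives $z_i$ and $v_i$ degree $1$, and $\partial_i$ degree $-1$. It equals the weight minus one.
- The *length* of $\mathcal S^{r_1}\otimes\dots\otimes\mathcal S^{r_k}\otimes W$ is $k$.
- The *excess* of the same space is $\sum_l(r_l-2)$.

Let $\mathfrak d\subset\mathcal A^d$ and $W_+\subset W$ be the parts of positive degree. Then $\mathfrak d$ is a Lie algebra, graded by degree, with
$$[X,Y]=X\cdot Y-Y\cdot X,\qquad X\cdot Y=\frac{d}{d\varepsilon}\Big|_{0}(z+\varepsilon X)^*Y.$$

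Put $\mathrm d=\sum_iv_i\partial_{z_i}$ and $\iota_\xi=\sum_i\xi_i\partial_{v_i}$. The algebra $W$ acts on each $\mathcal S^r$ by the Lie derivative
$$\xi\sigma=\sum_i\big(\xi_i\,\partial_{z_i}\sigma+\mathrm d\xi_i\,\partial_{v_i}\sigma\big).$$
It acts on itself by the bracket, and on tensor products by the Leibniz rule. For $\alpha,\beta\in T(\mathcal S)$ and $\kappa\in\mathcal S\otimes W$ define
$$(\alpha\otimes\sigma\otimes\xi)\triangleright(\beta\otimes\kappa)=\sum_{\beta=\beta'\otimes\beta''}(\alpha\sqcup\!\sqcup\beta')\otimes\sigma\otimes\xi(\beta''\otimes\kappa),\tag{7}$$
where $\beta'$ and $\beta''$ may be empty. Set
$$\{X,Y\}=X\triangleright Y-Y\triangleright X$$
when $X$ and $Y$ have positive length, and $\{\xi,Y\}=-\{Y,\xi\}=\xi Y$ for $\xi\in W_+$. Brackets of a similar shape occur for feedback groups in control theory [8].

**Lemma 3.7.** *If $X,Y\in\mathfrak d$ have excess $e$ and $e'$, then $[X,Y]-\{X,Y\}$ has only terms of excess greater than $e+e'$.*

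*Proof.* Let $X=I_\gamma\,\xi$ and $Y=I_{\tau_1\otimes\dots\otimes\tau_l}\,\eta$. Write $\gamma=\gamma'\otimes\sigma$ with $\sigma\in\mathcal S^s$, if $\gamma$ is nonempty. Under $z+\varepsilon X$, a factor $\tau\in\mathcal S^r$ of $Y$ has derivative
$$\sum_i\big((X_i)_-\partial_{z_i}\tau+\delta X_i\,\partial_{v_i}\tau\big)=(I_\gamma)_-(\xi\tau+\tau')+(I_{\gamma'})_-\tau'',$$
by (3). Here $\tau'$ has order at least $r+1$ in $v$. The term $\tau''$ has order at least $r+s-1$, and is absent if $\gamma$ is empty.

Both $\tau'$ and $\tau''$ raise the total excess, and so do the extra terms in (2). Modulo higher excess, $X\cdot Y$ therefore equals
$$\sum_j\big(\gamma\sqcup\!\sqcup(\tau_1\otimes\dots\otimes\tau_{j-1})\big)\otimes\xi\tau_j\otimes\dots\otimes\tau_l\otimes\eta+\big(\gamma\sqcup\!\sqcup(\tau_1\otimes\dots\otimes\tau_l)\big)\otimes\sum_i\xi_i\partial_i\eta.$$
The first sum runs over all shuffles, with $\xi$ acting on the factors $\tau_j$ to the right of $\sigma$.

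The last terms of $X\cdot Y$ and $-Y\cdot X$ combine to the full shuffle tensored with $[\xi,\eta]$. The shuffles ending in $\tau_l$ complete the first sum to $X\triangleright Y$, and those ending in $\sigma$ complete $-Y\triangleright X$. If $\gamma$ is empty, the result is $\xi Y$. ∎

Read elements of $\mathcal S^1$ as one-forms, and write $\operatorname{curl}$ for their exterior derivative. Let $Z$ be the space of closed polynomial two-forms. Define the $W$-equivariant map
$$\Pi:\mathcal S\otimes W\to\mathcal S\oplus Z,\qquad\Pi(\sigma\otimes\xi)=\big(\xi\sigma,\ \operatorname{curl}\iota_\xi\sigma^{(2)}\big),$$
where $\sigma^{(2)}$ is the component of $\sigma$ in $\mathcal S^2$. Put
$$K=\ker\Pi,\qquad\mathfrak k=W_+\oplus\big(T(\mathcal S)\otimes K\big).$$
The $W$-module $K$ is the direct sum of the spaces $K^r=K\cap(\mathcal S^r\otimes W)$. By (7), $\mathfrak k$ is closed under $\{\,,\}$.

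Let $\mathfrak b\subset\mathfrak d$ be the space of solutions of the linearization of (5):
$$\operatorname{tr}J^\pm X=g_\pm+\delta h\quad\text{for some }g,h\in\mathcal A.\tag{8}$$
The *leading part* of a nonzero element of $\mathfrak d$ is its component of least excess.

**Lemma 3.8.** *The leading part of every nonzero $X\in\mathfrak b$ lies in $\mathfrak k$.*

*Proof.* For a single term $I_\alpha\xi$, the Leibniz rule gives
$$\operatorname{tr}J^\pm(I_\alpha\xi)=(I_\alpha\operatorname{div}\xi)_\pm+R^\pm(I_\alpha\xi),\qquad R^\pm(I_\alpha\xi)=\sum_i(\xi_i)_\pm\,\partial_i^\pm\delta I_\alpha.$$
Extend $R^\pm$ linearly. These maps are zero in length zero, and their values vanish at $v=0$. Setting $v=0$ in (8) shows that $g$ is the sum of the terms $I_\alpha\operatorname{div}\xi$. Hence
$$R^+(X)=R^-(X)=\delta h.$$

Identify $\mathcal A\otimes\mathbb R[v]$ with $T(\mathcal S)\otimes\mathbb R[z,v]$, and let a last factor of degree $r$ in $v$ contribute $r-2$ to the excess. For $\alpha=\alpha'\otimes\sigma$ of excess $e$,
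$$\partial_i^+\delta I_\alpha=\alpha'\otimes\partial_{v_i}\sigma,\qquad\partial_i^-\delta I_\alpha=\alpha'\otimes(\partial_{v_i}-\partial_{z_i})\sigma-\sigma\,\partial_i^-\delta I_{\alpha'}.$$
By induction on the length, $\partial_i^-\delta I_\alpha$ has excess at least $e-1$, and the term $\sigma\,\partial_i^-\delta I_{\alpha'}$ has excess at least $e+1$. It follows that
$$(R^+-R^-)(I_\alpha\xi)=\alpha'\otimes\xi\sigma+\text{terms of excess greater than }e.$$
So the first component of $\mathrm{id}\otimes\Pi$ kills the positive-length terms of the leading part of $X$.

The part of $R^+(I_\alpha\xi)$ linear in $v$ is $\alpha'\otimes\iota_\xi\sigma^{(2)}$. By (3), the linear part of $\delta h$ lies in $T(\mathcal S)\otimes\mathrm d\,\mathbb R[z]$. So the second component of $\mathrm{id}\otimes\Pi$ kills the positive-length terms of $X$, separately in each excess. ∎

### 3.4. Generation in length one

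In this subsection and the next, $d\ge2$. We identify $u\in\mathbb R^d$ with the constant field $\partial_u$. The first-order variations of increment layers form the space
$$C=\mathbb R[v]_{\ge2}\otimes\mathbb R^d\subset K.$$

**Proposition 3.9.** *The $W$-module $K$ is generated by $C$.*

This is related to Grozman's classification of invariant bilinear operators on tensor fields [9], of which the components of $\Pi$ are examples. We give a direct proof.

*Proof.* Fix $r\ge2$, and let $L\subset K^r$ be the submodule generated by $C\cap K^r$. Let $K'\subset K^r$ be the kernel of the equivariant map $\iota:\sigma\otimes\xi\mapsto\iota_\xi\sigma$. The first three steps show that $K'\subset L$.

*Step 1: reduction to one point.* Let $\mathbb R[z]$ act on $\mathcal S^r\otimes W$ by multiplying the vector field, and put
$$L'=\{\kappa: f\kappa\in L\text{ for all }f\in\mathbb R[z]\}.$$
Both $L'$ and $K'$ are stable under $W$ and $\mathbb R[z]$. This follows from the identities
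$$f(\eta\kappa)=\eta(f\kappa)-(\eta f)\kappa,\qquad(f\xi)\sigma=f\,\xi\sigma+\mathrm df\,\iota_\xi\sigma.$$

Write $s$ for the argument of the vector field. In the variables $(z-s,s)$, the constant fields act as $\partial/\partial s_i$. A subspace stable under these operators and under multiplication by the $s_i$ has the form $\mathbb R[s]\otimes M$. Here $M$ is its image under
$$\operatorname{ev}:\sigma\otimes\xi\longmapsto\sigma\otimes\xi(0).$$
It therefore suffices to show that a homogeneous linear form $B$ on $\mathcal S^r\otimes\mathbb R^d$ which vanishes on $\operatorname{ev}L'$ also vanishes on $\operatorname{ev}K'$. Let $B$ be supported in degree $m$ in $z$. It can then be evaluated on power series.

*Step 2: equations for $B$.* Let $\lambda$ be a covector with $\lambda(u)=0$. Every field $f\partial_u$ kills $\lambda(v)^r$, and $[f\partial_u,\partial_u]=-(\partial_uf)\partial_u$. Hence $\lambda(v)^r\otimes u\in L'$.

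The space $\operatorname{ev}L'$ is stable under $W_+$, acting on the first factor only. For $\xi\in W_+$ we have $e^\xi\lambda(v)^r=(\mathrm df)^r$, where $f=e^\xi\lambda(z)$. Solving degree by degree, every series with linear part $\lambda\ne0$ has this form, up to a constant and terms of arbitrarily high degree. Consequently $B((\mathrm df)^r\otimes u)=0$ whenever $\partial_uf(0)=0$.

The polynomials $B_i=B((\mathrm df)^r\otimes\partial_i)$ in the Taylor coefficients of $f$ thus satisfy $\partial_jf(0)B_i=\partial_if(0)B_j$. Since $d\ge2$, there is a polynomial $Q$ with
$$B\big((\mathrm df)^r\otimes u\big)=\partial_uf(0)\,Q(f).\tag{9}$$
If $m=0$, taking $f$ linear shows that $B$ factors through $\iota_u\sigma|_{z=0}$. It then vanishes on $\operatorname{ev}K'$.

Assume $m\ge1$, so that $Q$ vanishes on linear functions. The form $B$ is determined by its symbol
$$b(\mu,\lambda,u)=B\big(e^{\mu(z)}\lambda(v)^r\otimes u\big).$$
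Let $\nabla_\mu$ denote differentiation with respect to $\lambda$ in the direction $\mu$. Let $c(\lambda,\mu)$ be the coefficient of $\varepsilon$ in $Q(\lambda+\varepsilon e^\mu)$. Substituting $f=\lambda+\varepsilon e^\mu+\varepsilon'e^\nu$ in (9), the coefficients of $\varepsilon$ and $\varepsilon\varepsilon'$ give
$$\nabla_\mu b(\mu,\lambda,u)=\lambda(u)\,c(\lambda,\mu),\tag{10}$$
$$\nabla_\mu\nabla_\nu b(\mu+\nu,\lambda,u)=\mu(u)c(\lambda,\nu)+\nu(u)c(\lambda,\mu)\quad\text{if }\lambda(u)=0.\tag{11}$$
By (10), $c$ has degree $m+1$ in $\mu$ and degree $r-2$ in $\lambda$.

*Step 3: solution.* Suppose first that $m\ge2$. With $\mu=t\zeta$ and $\nu=(1-t)\zeta$, equation (11) becomes
$$\nabla_\zeta^2b(\zeta,\lambda,u)=\big(t^m+(1-t)^m\big)\,\zeta(u)\,c(\lambda,\zeta).$$
The left side does not depend on $t$. For independent $\lambda,\zeta$ we can choose $u$ with $\lambda(u)=0\ne\zeta(u)$, so $c=0$.

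Now (10) says that $b(\zeta,\lambda,u)$ is invariant under $\lambda\mapsto\lambda+t\zeta$. Equation (11) with $\nu=\zeta-\mu$ gives $\nabla_\mu^2b(\zeta,\lambda,u)=0$ on the hyperplane $\lambda(u)=0$. Since $r\ge2$, Euler's identity shows that $b$ vanishes there. By invariance it vanishes whenever $\zeta(u)\ne0$. Thus $B=0$.

Suppose next that $m=1$, and let $c_{\mu\nu}(\lambda)$ be the symmetric bilinear form with $c_{\mu\mu}=c(\lambda,\mu)$. From (10) and its polarization we obtain the Saint-Venant compatibility condition
$$\nabla_\nu^2\big(\lambda(u)c_{\mu\mu}\big)-2\nabla_\mu\nabla_\nu\big(\lambda(u)c_{\mu\nu}\big)+\nabla_\mu^2\big(\lambda(u)c_{\nu\nu}\big)=0.$$
As $u$ is arbitrary, this reads $R\lambda+2p\,\nu+2q\,\mu=0$, where
$$p=\nabla_\nu c_{\mu\mu}-\nabla_\mu c_{\mu\nu},\qquad q=\nabla_\mu c_{\nu\nu}-\nabla_\nu c_{\mu\nu},\qquad R=\nabla_\nu p+\nabla_\mu q.$$
Taking the divergence in $\lambda$ gives $(d+2+\deg R)R=0$. So $R=0$, and then $p=q=0$. This means that $\nabla c$ is totally symmetric. Hence $c(\lambda,\mu)=\nabla_\mu^2\phi(\lambda)$ for a form $\phi$ of degree $r$.

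The symbol
$$b_\phi=\lambda(u)\nabla_\mu\phi-\mu(u)\phi$$
satisfies (10) with the same $c$. For fixed $u$, the difference $b-b_\phi$ therefore solves Killing's equation in $\lambda$. Its solutions are affine, while $r\ge2$, so $b=b_\phi$.

View $\phi$ as the linear form on $\mathbb R[v]_r$ that sends $\lambda(v)^r$ to $\phi(\lambda)$. Then $b=b_\phi$ says that
$$B(\sigma\otimes\xi(0))=\phi\Big(\sum_i\xi_i\,(\mathrm d\,\partial_{v_i}\sigma-\partial_{z_i}\sigma)\Big|_{z=0}\Big)=\phi\big((\mathrm d\,\iota_\xi\sigma-\xi\sigma)|_{z=0}\big).$$
This vanishes on $K'$. We have proved $K'\subset L$.

*Step 4: the quotient.* It remains to show that $\iota(L)=\iota(K^r)$. The module $\iota(L)$ contains $\mathbb R[v]_{r-1}$. As in Step 2, a homogeneous linear form on $\mathcal S^{r-1}$ that vanishes on $\iota(L)$ vanishes on every $(\mathrm df)^{r-1}$.

If $r=2$, the form vanishes on $\iota(K^2)$, which consists of exact one-forms. If $r\ge3$, the substitution of Step 2 shows that its symbol satisfies
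$$\nabla_\zeta b(\zeta,\lambda)=0,\qquad\nabla_\mu\nabla_{\zeta-\mu}b(\zeta,\lambda)=0.$$
So $\nabla_\mu^2b=0$ for all $\mu$. Since $b$ has degree $r-1\ge2$ in $\lambda$, it is zero. ∎

### 3.5. Generation in higher length

In higher length, affine vector fields will suffice. Let $\mathfrak{gl}_d\subset W$ be the linear fields. Let $E=\sum z_i\partial_i$, which acts on each homogeneous tensor by its degree. Put
$$K_{\rm aff}=K\cap\big(\mathcal S\otimes(\mathbb R^d\oplus\mathfrak{gl}_d)\big).$$
An element of $K_{\rm aff}$ has a *constant part* in $\mathcal S\otimes\mathbb R^d$ and a *linear part* in $\mathcal S\otimes\mathfrak{gl}_d$.

**Lemma 3.10.** *The map $\Pi$ sends each of $\mathcal S\otimes\mathbb R^d$ and $\mathcal S\otimes\mathfrak{gl}_d$ onto $\mathcal S\oplus Z$. Consequently, either part of an element of $K_{\rm aff}$ can be prescribed freely. Moreover, $\partial_1K_{\rm aff}=K_{\rm aff}$.*

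*Proof.* The operators $\partial_1$ and $E$ are surjective on $\mathcal S$, so the first component is onto in both cases. The closed two-forms with coefficients of degree $n$ form an irreducible $\mathrm{GL}_d$-module, of highest weight $(n+1,1)$. It suffices to find, for each $n\ge0$, an element with image $(0,\omega)$ for some nonzero such $\omega$.

In the constant case take $z_2^{n+1}v_1^2\otimes\partial_1$. In the linear case take
$$(n+2)\,\sigma\otimes A-A\sigma\otimes E,\qquad\sigma=z_1^nv_1^2,\quad A=z_2\partial_1.$$
Here $\operatorname{curl}\iota_A\sigma\ne0$, while $\operatorname{curl}\iota_EA\sigma=A\operatorname{curl}\iota_E\sigma=0$.

For the last claim, note that $\partial_1$ is surjective on $\mathcal S\otimes(\mathbb R^d\oplus\mathfrak{gl}_d)$, since it is so on the constant part and on the quotient. Given $\kappa\in K_{\rm aff}$, choose $\kappa_1$ in this space with $\partial_1\kappa_1=\kappa$. Then $\Pi\kappa_1=(\tau,\omega)$ has coefficients independent of $z_1$. We correct $\kappa_1$ by elements killed by $\partial_1$.

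Subtract $\tau'\otimes\partial_2$, where $\partial_2\tau'=\tau$ and $\partial_1\tau'=0$. This reduces to $\tau=0$. A closed two-form independent of $z_1$ has a primitive $\theta$ independent of $z_1$. Write $\theta=\partial_{v_1}\sigma$, with $\sigma\in\mathcal S^2$ independent of $z_1$. Subtracting $\sigma\otimes\partial_1$ puts $\kappa_1$ in $K_{\rm aff}$. ∎

Set $\mathfrak a_k=\mathcal S^{\otimes(k-1)}\otimes K_{\rm aff}$ for $k\ge1$.

**Proposition 3.11.** *For $k\ge2$ we have $\mathfrak a_k=\sum_{0<j<k}\{\mathfrak a_j,\mathfrak a_{k-j}\}$.*

*Proof.* The right side lies in $\mathfrak a_k$ by (7). Consider a tensor in $\mathfrak a_k$ whose $k$ factors, the last one in $K_{\rm aff}$, have degrees $n_1,\dots,n_k$. Define its *height* as
$$\max(n_1,\ n_2+1,\ \dots,\ n_k+1).$$
In a fixed total degree the height is bounded, so we may use descending induction. Fix $\ell$, and write $\equiv$ for equality modulo brackets and tensors of height greater than $\ell$. We must show that every tensor of height $\ell$ is $\equiv0$.

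For $Y\in\mathfrak a_j$, write its constant part as $Y(0)=\sum_iY_i\otimes\partial_i$, with $Y_i\in\mathcal S^{\otimes j}$. By Lemma 3.10, $Y(0)$ can be prescribed freely.

*Two relations.* Let $\rho\in\mathcal S$ have degree $\ell$, and let $X\in\mathfrak a_j$ and $Y\in\mathfrak a_{k-1-j}$. Expand $\{X,\rho\otimes Y\}$ by (7). A term has height greater than $\ell$ unless $\rho$ stays in the first position or is differentiated by a constant field. Hence
$$\sum_iX_i\otimes\partial_i\rho\otimes Y\equiv-\rho\otimes\{X,Y\}.\tag{12}$$

Next let $\kappa\in K_{\rm aff}$ have degree $\ell$ and linear part $\sum_t\sigma_t\otimes A_t$, and let $Y\in\mathfrak a_{k-1}$. In $\kappa\triangleright Y$, the constant part of $\kappa$ contributes a factor of degree $\ell+1$. The linear part contributes a factor of degree $\ell$, which survives only in the first position. In $Y\triangleright\kappa$, the linear part of $Y$ leaves a last factor of degree $\ell$. Hence
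$$\sum_t\sigma_t\otimes A_tY\equiv\sum_iY_i\otimes\partial_i\kappa.\tag{13}$$

*Reduction to the first position.* A tensor of height $\ell$ has either $n_1=\ell$, or $n_j=\ell-1$ for some $j\ge2$. If $2\le j<k$, write that factor as $\partial_1\rho$ and use (12). If $j=k$, write it as $\partial_1\kappa$ by Lemma 3.10 and use (13). In either case, prescribe the constant part to be the preceding factors tensored with $\partial_1$. It remains to treat $\rho\otimes Y$ with $\deg\rho=\ell$ and $Y\in\mathfrak a_{k-1}$.

In (13), take $\kappa$ with linear part $\rho\otimes E$. Since $Y$ has positive degree, we find $\rho\otimes Y\equiv0$ whenever $Y(0)=0$. So the class of $\rho\otimes Y$ depends only on $\rho$ and $Y(0)$. Denote it by $\langle\rho,Y(0)\rangle$.

*Vanishing.* Let $\psi\in\mathcal S$ have degree $\ell+1$, let $A\in\mathfrak{gl}_d$, and choose a homogeneous $\kappa'\in K_{\rm aff}$ with linear part $\psi\otimes A$. Apply (13) with $\kappa=\partial_j\kappa'$ and $Y(0)=\alpha\otimes\partial_i$:
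$$\big\langle\partial_j\psi,\ A(\alpha\otimes\partial_i)\big\rangle\equiv\alpha\otimes\partial_i\partial_j\kappa'.$$
The right side is symmetric in $i$ and $j$. Taking $A=E$ shows that $\langle\partial_j\psi,\alpha\otimes\partial_i\rangle$ is symmetric in $i,j$ for every $\alpha$. Apply this to $A\alpha$ and subtract it from the relation for general $A$. We obtain
$$\big\langle\partial_j\psi,\ \alpha\otimes[A,\partial_i]\big\rangle=\big\langle\partial_i\psi,\ \alpha\otimes[A,\partial_j]\big\rangle.$$
Given $i$, choose $j\ne i$ and $A=z_i\partial_i$. Then $\langle\partial_j\psi,\alpha\otimes\partial_i\rangle=0$. Every $\rho$ has the form $\partial_j\psi$, so the induction is complete. ∎

**Corollary 3.12.** *Under $\{\,,\}$, the spaces $W_+$ and $C$ generate $\mathfrak k$.*

*Proof.* Constant fields kill $C$ and linear fields preserve it. By the Poincaré–Birkhoff–Witt theorem and Proposition 3.9, the action of $W_+$ on $C$ already generates $K$.

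Let $\mathfrak n$ be generated by $K$ under $\{\,,\}$. It is a $W$-module, because (7) is equivariant. By Proposition 3.11 it contains every $\mathfrak a_k$, hence $T(\mathcal S)\otimes C$.

The set of $\kappa\in K$ with $T(\mathcal S)\otimes\kappa\subset\mathfrak n$ is a submodule, since
$$\alpha\otimes\xi\kappa=\xi(\alpha\otimes\kappa)-\xi\alpha\otimes\kappa.$$
It contains $C$, so it equals $K$. ∎

### 3.6. Proof of the main theorem and consequences

*Proof of Theorem 3.4.* Necessity is Proposition 3.6. Let $\mathcal N\subset\mathcal G_d$ consist of the transformations realizable in width $d$. It is a group, because the inverse of a layer is approximated by the layers of the Taylor polynomials of $P^{-1}$.

Call a homogeneous $X\in\mathfrak d$ *tangent* to $F$ if $F=z+X+$ terms of higher degree. Composition adds tangent elements of equal degree, and group commutators give Lie brackets [2], [15, Lemma 1]. All homogeneous elements of $W_+$ and of $C$ are tangent to layers. Let $\mathfrak w\subset\mathfrak d$ be the Lie subalgebra they generate. Then every homogeneous element of $\mathfrak w$ is tangent to an element of $\mathcal N$.

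An element tangent to a balanced transformation satisfies (8), so $\mathfrak w\subset\mathfrak b$. Write $\operatorname{gr}$ for the span of leading parts; this operation preserves the dimension in each degree. By Lemma 3.7, $\operatorname{gr}\mathfrak w$ is closed under $\{\,,\}$. Corollary 3.12 and Lemma 3.8 now give
$$\mathfrak k\subset\operatorname{gr}\mathfrak w\subset\operatorname{gr}\mathfrak b\subset\mathfrak k.$$
Each degree is finite-dimensional, so $\mathfrak w=\mathfrak b$.

Let $F$ be balanced. Compose it with a linear layer to make its linear part the identity. Its lowest remaining term $X$, if there is one, lies in $\mathfrak b=\mathfrak w$. Composing with an element of $\mathcal N$ to which $-X$ is tangent removes this term, and the result is still balanced.

Repeating this, we find for each $n$ some $G\in\mathcal N$ with $G\circ F=z$ up to weight $n$. Thus $F$ agrees with $G^{-1}\in\mathcal N$ up to weight $n$. ∎

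**Corollary 3.13.** *For every $d\ge1$, the least width in which all elements of $\mathcal G_d$ are realizable is $d+1$.*

*Proof.* Width $d$ fails by Example 3.5 and Proposition 3.6.

Let $X\in\mathfrak d$ be homogeneous, with components $X_1,\dots,X_d$. Adjoin a channel $y$, and extend $X$ to $\tilde X$ by the area-free component
$$\tilde X_{d+1}(x,y)=-\sum_{i=1}^d\frac{d}{d\varepsilon}\Big|_0X_i(x+\varepsilon y\,e_i).$$
The chain rule (6) gives $\partial_{d+1}^\pm\delta\tilde X_{d+1}=-\operatorname{tr}J^\pm X$. Hence $\tilde X$ satisfies (8) with $g=h=0$.

Since $\mathfrak b=\mathfrak w$ in dimension $d+1\ge2$, the element $\tilde X$ is tangent to a network of that width. Feed this network $y=0$ and discard its last output. We obtain a network $G_X=z+X+\cdots$ of width $d+1$.

Suppose a network $G$ of width at most $d+1$ agrees with $F\in\mathcal G_d$ up to weight $n\ge1$. Then $F\circ G^{-1}=z+X+\cdots$ with $X$ of weight $n+1$, and $G_X\circ G$ agrees with $F$ up to weight $n+1$. The induction starts from the linear part of $F$. ∎

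**Corollary 3.14.** *Let $d\ge2$, and let $c_n$ be the codimension of $\mathfrak w$ in $\mathfrak d$ in weight $n$. With $q=(1-t)^{-d}$,*
$$\sum_{n\ge0}\dim\mathcal A_n\,t^n=\frac{q}{1+(1+dt)q-q^2},\qquad\sum_{n\ge2}c_nt^n=\frac{t\,(q-1)^2}{1+(1+dt)q-q^2}.$$

*Proof.* The Hilbert series of $\mathcal S$ is $s=q(q-1-dt)$. By Proposition 2.2, that of $\mathcal A$ is $q/(1-s)$.

Since $\Pi$ is onto, $\mathfrak d/\mathfrak k\cong T(\mathcal S)\otimes(\mathcal S\oplus Z)$. The space $Z\cong\mathcal S^1/\mathrm d\,\mathbb R[z]$ has series $dtq-q+1$, and adding $s$ gives $(q-1)^2$. The factor $t$ converts degree to weight. ∎

**Example 3.15.** For $d=2$, the homogeneous area-free transformations of weights $2,3,4,5$ form spaces of dimension $12,40,130,420$. Restricting to width two imposes $0,4,12,37$ conditions, respectively.

## 4. Conclusion / Outlook

Alternating the maps $\Lambda_P$ and $\Phi^P$ meets two obstructions. Signed areas cannot be produced at any width (Proposition 3.2). At width $d$ the Jacobian identity (5) must also hold, and for $d\ge2$ nothing else is required (Theorem 3.4). A single auxiliary channel absorbs the second obstruction (Corollary 3.13).

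For $d=1$ we have proved that (5) is necessary and that width two suffices, but not that (5) is sufficient in width one. The proof of Proposition 3.11 needs two distinct directions. Sufficiency would mean that the two copies of the positive Witt algebra acting on quasisymmetric functions generate a Lie algebra of dimension $3\cdot2^{n-3}$ in each weight $n\ge3$. Lemma 3.8 gives this number as an upper bound.

Our fixed-width results concern agreement up to a prescribed weight. We have not estimated the depth this requires, nor addressed uniform approximation on sets of time series.
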